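# Optimal Regret on Every Graph for Linear Combinatorial Semi-Bandits with Causally Related Rewards

Claude

*Autonomous unpublished manuscript*

**Abstract.** When rewards propagate through a causal network, the difficulty of choosing a good subset of arms depends on the network. Existing regret bounds for this problem measure the network mainly by its most influential vertex. We determine the correct dependence, up to universal constants, for every weighted directed acyclic graph and every budget. We give two explicit functions $\Gamma$ and $\Phi$ of the graph and the budget. We also give one policy, which knows neither the graph nor the horizon $T$, whose regret has leading terms $\Gamma\ln T/\Delta_{\min}$ and $\Phi\sqrt T$. The second bound holds uniformly over all bounded reward distributions. On every graph, both terms are unimprovable even for an agent who is given the graph. On some graphs they are smaller than the previous bounds by a factor exponential in the budget.

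## 1 Introduction

In a multi-armed bandit problem, an agent repeatedly chooses among arms with unknown reward distributions and sees only the rewards of her choices. Her *regret* is the expected reward that she loses by not knowing the distributions [Lai and Robbins, 1985]. In the combinatorial semi-bandit version studied here, she chooses up to $s$ of $N$ base arms per round and observes each chosen arm.

Nourani-Koliji, Ghoorchian and Maghsudi [2022] let the chosen rewards drive a linear Structural Equation Model (SEM) on an unknown graph. Their main theorem bounds the regret of their policy, SEM-UCB, by

$$\Big[\frac{4w_{\max}^2s^2(s+1)N\ln T}{\Delta_{\min}^2}+N+\frac{\pi^2}{3}s^pN\Big]\Delta_{\max}.\tag{1}$$

Here $p$ is the length of the longest path, $\Delta_{\min}$ and $\Delta_{\max}$ are the extreme suboptimality gaps, and $w_{\max}$ is the largest total influence of a vertex.

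We propose a policy, SEM-MOSS, that improves (1) and has the optimal dependence on the graph. Our main result determines the minimax regret of each individual graph up to a universal constant, for all horizons beyond a polynomial threshold. SEM-MOSS attains this rate on all graphs simultaneously, so ignorance of the graph costs only a constant factor and a lower-order term.

Within this model, Nourani-Koliji et al. [2023] replace $s^p$ by $s$ in (1), and Bauschmann and Maghsudi [2026] treat nonlinear equations. Stronger benchmarks come from multiple-play bandits, to which the problem reduces once the influences are known. After rescaling, Kveton et al. [2014] give $O(w_{\max}^2(N-s)\ln T/\Delta_{\min})$, and Audibert et al. [2014] give $O(w_{\max}\sqrt{sNT})$. Zimmert et al. [2019] obtain both types of guarantee with one policy and sharpen the second for $s>N/2$. Ye et al. [2025] and Chen et al. [2026] give recent efficient policies. These rates are tight for equal influences [Lattimore et al., 2018], but can be far from tight otherwise. Variance-adaptive policies [Perrault et al., 2020] and single-play multi-scale policies [Bubeck et al., 2019] exploit unequal scales. To our knowledge, however, the minimax regret for an arbitrary profile of scales and an arbitrary budget was not known, even when the scales are given. For known scales and suitable reward families, Anantharam et al. [1987] and Luedtke et al. [2019] find the exact coefficient of $\ln T$ on a fixed instance. We do not improve that asymptotic coefficient.

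Our index builds on MOSS [Audibert and Bubeck, 2009], its anytime form [Degenne and Perchet, 2016], and its form with arm-dependent exploration [Lattimore, 2015]. Hellinger-type confidence bounds appear in Liu et al. [2018], and we pair omitted arms with selected arms as in Kveton et al. [2014]. There are two new algorithmic ingredients. The exploration rate of an arm depends on its rank in influence and on how many arms could replace it. In addition, a probing scheme learns the relevant influences at cost $o(\sqrt T)$ even when nonzero rewards are arbitrarily rare.

Section 2 sets up the model, and Section 3 describes the policy. Section 4 states the bounds, Section 5 evaluates them on specific graphs, and Section 6 concludes. The proofs are in the appendices.

## 2 Problem Formulation

Fix $1\le s<N$. The vectors of *instantaneous rewards* $\mathbf b_1,\mathbf b_2,\dots$ are i.i.d. with an unknown law $\nu$ on $[0,1]^N$ and mean $(\beta_1,\dots,\beta_N)$. Their coordinates may be dependent. The causal relations form an unknown directed acyclic graph with nonnegative weighted adjacency matrix $\mathbf A$.

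In round $t$ the agent selects a *super arm* $S_t\subseteq[N]$ with $|S_t|\le s$ and indicator vector $\mathbf x_t$. She observes

$$\mathbf z_t=\operatorname{diag}(\mathbf b_t)\mathbf x_t,\qquad \mathbf y_t=(\mathbf I-\mathbf A)^{-1}\mathbf z_t,$$

and receives the payoff $\mathbf 1^\top\mathbf y_t=\mathbf w^\top\mathbf z_t$, where

$$\mathbf w^\top=\mathbf 1^\top(\mathbf I-\mathbf A)^{-1}=\mathbf 1^\top(\mathbf I+\mathbf A+\dots+\mathbf A^{N-1}).$$

We call $w_i\ge1$ the *influence* of arm $i$ and $\theta_i=w_i\beta_i$ its *value*.

Let $S^*$ consist of $s$ arms of largest value. The gap of a super arm and the expected regret are

$$\Delta(S)=\sum_{i\in S^*}\theta_i-\sum_{i\in S}\theta_i,\qquad \mathcal R_T=\mathbb E\sum_{t=1}^T\Delta(S_t).$$

We exclude the trivial case in which all values vanish. Let $\Delta_{\min}$ be the smallest positive gap and $\Delta_{\max}$ the largest gap. Then $\Delta_{\min}\le\max_iw_i$ and $\Delta_{\max}\le\|\mathbf w\|_1$.

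**Remark 1.** Let $q_i=\mathbb P(\mathbf b_t[i]>0)$, so that $q_i\ge\beta_i$. An arm that returns zero need not reveal anything about its influence. The proof of (1) relies on exact identification after $N$ rounds, which corresponds to $q_i=1$ for all $i$. We do not assume this, and we do not require a known topological order.

## 3 Decision-Making Strategy

SEM-MOSS alternates between a probing routine, which learns influences, and an index routine, which uses them.

### 3.1 Online Graph Learning

An arm is *identified* once its influence is known. Suppose that all arms in a set $H$ are identified and the agent plays $H\cup\{i\}$. She can then compute

$$w_i\mathbf z_t[i]=\mathbf 1^\top\mathbf y_t-\sum_{j\in H}w_j\mathbf z_t[j].$$

If $\mathbf z_t[i]>0$, this identifies arm $i$.

**Probe($\kappa$).** Set $h_\kappa=\lceil2^{\kappa/4}\rceil$ and $H=\emptyset$. For stages $l=0,\dots,\kappa$:

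1. For each $i\notin H$, play $H\cup\{i\}$ for $h_\kappa2^l$ rounds and average $w_i\mathbf z_t[i]$ over these rounds.
2. Add to $H$ every arm whose average is at least $2^{-l}$.
3. Stop if $|H|\ge s$.

Every arm in $H$ is identified, and every played set is feasible. Later stages are longer, but their rounds are cheaper because the valuable arms are already in $H$.

### 3.2 SEM-MOSS Algorithm

The index routine receives a set of identified arms and starts with no samples and its own clock $t=1,2,\dots$. If it has at most $s$ arms, it always plays them all. Otherwise, write $N$ for their number and label them so that $w_1\ge\dots\ge w_N$. For $u\ge0$ and $d\ge1$, define

$$d(u)=\max\big\{1,\ \#\{j:\ s<j\le\min(2s,N),\ w_j\ge u/16\}\big\},$$

$$\rho_i(d)=\begin{cases}\max\{1,(i/d)^4\},&i\le2s,\\ 2s/i,&i>2s.\end{cases}$$

The function $d(u)$ counts the spare arms whose value could be comparable to $u$. It is nonincreasing in $u$, and $\rho_i(d)$ is nonincreasing in $d$.

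The routine first plays each arm alone once. In a later round $t$, let $n_i$ be the number of earlier plays of arm $i$, and let $\hat\theta_i$ be $w_i$ times its average instantaneous reward. With $\ln_+=\max\{\ln,0\}$, the routine plays $s$ arms with the largest indices

$$V_i=\sqrt{\hat\theta_i}+4\sqrt{\frac{w_i}{n_i}\ln_+\frac{\rho_i(d(\hat\theta_i))\,t}{n_i}}.\tag{2}$$

**Algorithm 1: SEM-MOSS.** For epochs $\kappa=0,1,2,\dots$:

1. Run Probe($\kappa$).
2. Run a fresh index routine on all arms identified so far, for $2^\kappa$ rounds.

As soon as all $N$ arms are identified, leave the loop and run a fresh index routine forever. We call this the *final run*.

**Remark 2.** The policy uses only $N$ and $s$. It never estimates $\mathbf A$ itself, and each round takes $O(N\log N)$ operations.

## 4 Theoretical Analysis

Label the arms so that $w_1\ge\dots\ge w_N$, and let $\bar s=\min\{s,N-s\}$. Define

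$$\Gamma=\max_{s<k\le N}\ w_k\sum_{j=1}^{k-s}w_j,\qquad \Phi=\max\{\Phi_1,\Phi_2,\Phi_3\},$$

where

$$\Phi_1=\max_{1\le d\le\bar s}\ \sum_{i=1}^d\sqrt{w_{s+d}\,w_i},\qquad 
\Phi_2=\max_{\substack{1\le d\le\bar s\\ d\le m\le s}}d\sqrt{w_{s+d}\,w_m\ln\frac md},\qquad
\Phi_3=\max_{2s<k\le N}w_k\sqrt{sk}.$$

An empty maximum is zero. The three terms are the costs of deciding whether to keep each influential arm, of finding a few bad arms among many good ones, and of finding $s$ good arms among many bad ones.

Let $\tau$ be the expected number of rounds before the final run. We write $\lesssim$ and $\asymp$ for relations that hold up to universal constants.

**Theorem 1.** *There is a universal constant $C$ such that, for every graph, every law $\nu$ and every $T\ge2$, the regret of SEM-MOSS satisfies both*

$$\mathcal R_T\le C\Big[\frac{\Gamma}{\Delta_{\min}}+\|\mathbf w\|_1\ln\frac{ew_1}{\Delta_{\min}}\Big]\ln T+2\tau\Delta_{\max}\tag{3}$$

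*and*

$$\mathcal R_T\le C\,\Phi\sqrt T+C\min\Big\{N\|\mathbf w\|_1\big(T^{1/4}+w_1^4\big)\ln T,\ \ \|\mathbf w\|_1\ln^2T+\tau\Delta_{\max}\Big\}.\tag{4}$$

*Moreover, $\tau=N$ if all $q_i=1$, and $\tau\le CN\sum_iq_i^{-5}$ in general.*

*Proof.* See Appendix A. ∎

**Theorem 2.** *Fix any graph and any policy, which may know the graph and the horizon. Let $\mathcal P$ be the class of product laws on $(0,1]^N$.*

*(a) Suppose that the regret is $o(T^\alpha)$ for every $\alpha>0$ and every law in $\mathcal P$. Then, for each $\Delta\in(0,1/8]$, some law in $\mathcal P$ has $\Delta_{\min}=\Delta$ and*

$$\liminf_{T\to\infty}\frac{\mathcal R_T}{\ln T}\ge\frac{\Gamma}{256\,\Delta}.$$

*(b) For every $T\ge Nw_1$, some law in $\mathcal P$ gives $\mathcal R_T\ge\Phi\sqrt T/200$.*

*Proof.* See Appendix B. ∎

Let $\mathcal R_T^*(\mathbf A)$ be the minimax regret over all laws $\nu$ for an agent who knows $\mathbf A$. Since $\Phi\ge1$, the two theorems give the following.

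**Corollary 1.** *For every graph, every $s$, and every $T$ exceeding a fixed polynomial in $N$ and $w_1$,*

$$\sup_\nu\mathcal R_T(\text{SEM-MOSS})\ \asymp\ \mathcal R_T^*(\mathbf A)\ \asymp\ \Phi\sqrt T.$$

**Remark 3.** The bracket in (3) is at most $2Nw_1^2/\Delta_{\min}$. With $w_{\max}=w_1$, the coefficient of $\ln T$ therefore improves on (1) by a factor of order at least $s^3\Delta_{\max}/\Delta_{\min}$. When all $q_i=1$, the additive term is $2N\Delta_{\max}$, with no factor $s^p$.

**Remark 4.** Some additive cost of graph learning is necessary. Take $s=1$, $\mathbf b_t\equiv\mathbf 1$, and a single edge of weight $W-1$ leaving a uniformly random vertex. Finding this vertex costs at least $(W-1)(N-1)/2$ on average when $T\ge N$, whereas $\Phi\le\sqrt{\max\{W,N\}}$.

**Remark 5.** Bound (3) is vacuous only when some arm is identically zero. Some such exception is unavoidable, for a reason similar to the obstruction to range adaptation in Hadiji and Stoltz [2023].

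Take $N=2$, $s=1$, $\mathbf A=\mathbf 0$ and $\mathbf b_t\equiv(1/2,0)$. A policy with regret at most $K\ln T$ plays arm 2 at most $4K\ln T$ times with probability at least $1/2$. Now give arm 2 Bernoulli($\varepsilon$) rewards and influence $1/\varepsilon$, which makes it optimal. The feedback is unchanged as long as arm 2 returns zeros. The same event thus has probability at least $\frac12(1-\varepsilon)^{4K\ln T}\ge\frac12T^{-1/2}$ for a small fixed $\varepsilon$, and the regret is $\Omega(\sqrt T)$. Hence no policy that is ignorant of the graph has logarithmic regret on all instances.

## 5 Analysis of Examples

We compare the bounds analytically and report no simulations.

**Benchmarks.** We give the benchmarks the influences for free. The coefficients of the rescaled bounds in Section 1 are then $(N-s)w_1^2$ and $w_1\sqrt{sN}$. A gap-free bound based on the sum of the variances would have worst-case coefficient $\sqrt s\|\mathbf w\|_2$. Directly from the definitions,

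$$\Gamma\le(N-s)w_1w_{s+1},\qquad\Phi\le\sqrt s\|\mathbf w\|_2\le w_1\sqrt{sN}.$$

**Comparison with the benchmarks.** The table gives orders of magnitude for unit edge weights and $s\le N/2$.

| Graph | $\mathbf w$ | $(N-s)w_1^2$ | $\Gamma$ | $\sqrt s\lVert\mathbf w\rVert_2$ | $\Phi$ |
|---|---|---|---|---|---|
| No edges | $(1,\dots,1)$ | $N$ | $N$ | $\sqrt{sN}$ | $\sqrt{sN}$ |
| One hub pointing to all others | $(N,1,\dots,1)$ | $N^3$ | $N$ | $N\sqrt s$ | $\sqrt{sN}$ |
| Complete acyclic graph | $w_i=2^{N-i}$ | $Nw_1^2$ | $2^{-s}w_1^2$ | $\sqrt s\,w_1$ | $2^{-s/2}w_1$ |

A hub of influence $N$ does not change the order of the leading terms. On the complete acyclic graph, these terms decrease exponentially with the budget.

For the empty graph with $s>N/2$, we get $\Phi\asymp(N-s)\sqrt{\ln(eN/(N-s))}$, which recovers the rate of Zimmert et al. [2019]. For $s=1$ and any graph, $\Phi\asymp\sqrt{w_1w_2}+\max_{k\ge2}w_k\sqrt k$.

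## 6 Conclusion

We determined how the leading term of the regret depends on the causal graph, in both the gap-dependent and the minimax sense. One policy attains both rates without knowing the graph. We have not optimized the lower-order terms, and the minimax regret at short horizons remains open. Noisy structural equations, under which influences cannot be identified exactly, are another natural direction.

## A Proof of Theorem 1

### A.1 Notations

Each selection is made before the current rewards are drawn. Hence the successive observations of an arm, counted from any stopping time, are i.i.d. with that arm's marginal law. We extend them to an infinite sequence by independent draws. Independence between different arms is never used in this appendix.

Let $\hat\theta_{i,n}$ be $w_i$ times the average of the first $n$ observations of arm $i$. For $M>0$, put

$$a_i=\sqrt{\theta_i},\qquad\xi_{i,n}=\sqrt{\hat\theta_{i,n}}-a_i,\qquad D_i(M)=\sup_{n\ge1}\Big(-\xi_{i,n}-2\sqrt{\frac{w_i}n\ln_+\frac Mn}\Big)_+.$$

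We write $\operatorname{kl}$ for the relative entropy between Bernoulli laws.

### A.2 Auxiliary Results

**Lemma 1.** *For $x>0$, $m\ge1$ and either fixed sign,*

$$\mathbb P(\exists n\ge m:\ \pm\xi_{i,n}\ge x)\le e^{-mx^2/w_i}.$$

*Proof.* The averages $\hat\beta_n$ of i.i.d. $[0,1]$-valued variables with mean $\beta$ form a reverse martingale. Doob's inequality and the moment generating function bound of Hoeffding [1963] give $\mathbb P(\exists n\ge m:\hat\beta_n\ge v)\le e^{-m\operatorname{kl}(v,\beta)}$ for $v\in[\beta,1]$. The analogous bound holds for the lower tail. Relative entropy dominates squared Hellinger distance, so $\operatorname{kl}(v,\beta)\ge(\sqrt v-\sqrt\beta)^2$. Take $\sqrt v=\sqrt{\beta_i}\pm x/\sqrt{w_i}$. If this number lies outside $[0,1]$, the event is empty. ∎

**Lemma 2.** *For all $x,\rho,M>0$:*

1. *$\sum_{n\ge1}\mathbb P(\xi_{i,n}\ge x)\le w_i/x^2$ and $\mathbb E(\xi_{i,n})_+\le\sqrt{w_i/n}$.*
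2. *$\sum_{t\ge1}\mathbb P(D_i(\rho t)\ge x)\lesssim w_i/(\rho x^2)$ and $\mathbb ED_i(M)\lesssim\sqrt{w_i/M}$.*
3. *If $\sum_n\mathbb P(Y_n\ge u)\le K/u^2$ for all $u>0$, then $\sum_n\mathbb E[Y_n\mathbf 1\{Y_n\ge x\}]\le2K/x$.*
4. *$\sum_{n\ge1}\sqrt{\ln_+(M/n)/n}\le3\sqrt M$.*

*Proof.* Part 1 follows by summing and integrating Lemma 1.

For part 2, apply Lemma 1 on each block $2^l\le n<2^{l+1}$, with deviation $x+2\sqrt{w_i2^{-l-1}\ln_+(M2^{-l-1})}$. This gives

$$\mathbb P(D_i(M)>x)\le\sum_{l\ge0}\Big(\frac{2^{l+1}}M\Big)^2e^{-2^lx^2/w_i}\le\frac{32}{3M^2}\int_0^\infty ue^{-ux^2/w_i}\,du\le11\Big(\frac{w_i}{Mx^2}\Big)^2.$$

By continuity, the same bound holds for $\mathbb P(D_i(M)\ge x)$. Truncate the bound at 1, and then sum over $t$ or integrate over $x$.

Part 3 follows from $\mathbb E[Y\mathbf 1\{Y\ge x\}]=x\,\mathbb P(Y\ge x)+\int_x^\infty\mathbb P(Y\ge u)\,du$.

The sum in part 4 is at most $\int_0^M\sqrt{\ln(M/u)/u}\,du=\sqrt{2\pi M}$. ∎

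### A.3 Regret of the Index Routine

**Proposition 1.** *On $N>s$ identified arms, the regret of the index routine over $T$ rounds is at most*

$$N\Delta_{\max}+C\min\Big\{\frac{\Gamma\ln T}{\Delta_{\min}},\ \Phi\sqrt T\Big\}+C\|\mathbf w\|_1\ln T\cdot\min\Big\{\ln\frac{ew_1}{\Delta_{\min}},\ \ln T\Big\}.$$

*Proof.* The first $N$ rounds cost at most $N\Delta_{\max}$, so assume $T>N$.

**Step 1: pairs.** In each round $t>N$, match $S^*\setminus S_t$ bijectively with $S_t\setminus S^*$. A matched pair $(i,j)$, with $i\in S^*$, has $V_i\le V_j$ and *loss* $\lambda=\theta_i-\theta_j$. The losses sum to $\Delta(S_t)$. Discard the pairs with zero loss. Each remaining loss is the gap of a super arm, so it lies in $[\Delta_{\min},w_1]$.

Let $\delta=a_i-a_j$, so that $\lambda=\delta(a_i+a_j)$. The pair has *type U* if $a_i-V_i\ge\delta/2$. Otherwise it has *type O*, and then $V_j-a_j\ge\delta/2$. We charge a type U pair to $(i,t)$ and a type O pair to $(j,n_j)$. Each label is charged at most once, because arm $j$ is played and its count increases.

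Write $\xi_i$ and $\xi_j$ for the deviations at the current counts. A pair is *regular* if $a_i\le2a_j$ and, in addition,

- $\xi_i\ge-a_i/2$ when it has type U;
- $\xi_j\le a_j$ when it has type O.

**Step 2: irregular pairs.** Let $\rho_i^0=\min\{1,2s/i\}$ and $O_{j,n}=(\xi_{j,n})_++4\sqrt{5w_j\ln T/n}$. Since $\rho_i^0\le\rho_i(d)\le N^4\le T^4$,

$$a_i-V_i\le D_i(\rho_i^0t),\qquad V_j-a_j\le O_{j,n_j}.$$

Lemma 2(1) gives

$$\sum_n\mathbb P(O_{j,n}\ge x)\lesssim w_j\ln T/x^2.\tag{5}$$

We claim that an irregular pair satisfies $\lambda\le16D_i(\rho_i^0t)^2$ if it has type U, and $\lambda\le16O_{j,n_j}^2$ if it has type O. There are three cases.

- If $a_i>2a_j$, then $a_j<\delta$ and $\lambda\le3\delta^2$. The claim follows from the definition of the types.
- Suppose that the pair has type U and $\xi_i<-a_i/2$. Since $V_i<a_i$, the bonus in (2) is less than $-\xi_i$. The bonus in the definition of $D_i(\rho_i^0t)$ is at most half of the bonus in (2). Hence $D_i(\rho_i^0t)\ge-\xi_i/2\ge a_i/4$, while $\lambda\le a_i^2$.
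- Suppose that the pair has type O, $a_i\le2a_j$ and $\xi_j>a_j$. Then $\lambda\le3a_j^2\le3O_{j,n_j}^2$.

Because $iw_i\le\|\mathbf w\|_1$, we have $\sum_{i\in S^*}w_i/\rho_i^0\le2\|\mathbf w\|_1$. Let $F(u)$ be the expected number of irregular pairs with loss at least $u$. The claim, Lemma 2(2) and (5) give

$$F(u)\lesssim\|\mathbf w\|_1\ln T/u.$$

The expected total loss of the irregular pairs is $\int_0^{w_1}F(u)\,du$. We bound it in two ways, using either $F(u)=F(\Delta_{\min})$ for $u\le\Delta_{\min}$, or $F(u)\le sT$ for $u\le w_1/(sT)$. This gives the last term of the proposition.

**Step 3: the scale of regular pairs.** Let $\theta=\min_{i\in S^*}\theta_i$ and $a=\sqrt\theta$. A regular pair satisfies $a_j\le a\le a_i\le2a_j$. Therefore $a>0$,

$$\lambda\le3a\delta,\qquad\text{and}\qquad j\in J:=\{j\notin S^*:\theta_j\ge\theta/4\}.$$

We may thus assume $a>0$ and $J\ne\emptyset$. Let $k$ be the number of arms with influence at least $\theta/4$. These include $S^*\cup J$, so

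$$J\subseteq[k],\qquad1\le|J|\le k-s,\qquad\theta\le4w_k.\tag{6}$$

Set $d_1=d(4\theta)=\min\{s,k-s\}$ and $d_2=d(\theta/4)$. These numbers are deterministic. Since $k>s$,

$$\theta\le4w_{s+d_1},\qquad\theta\le64w_{s+d_2}.\tag{7}$$

A regular pair of type U has $\hat\theta_i\ge\theta/4$, so the exploration rate of arm $i$ is at least $\rho_i(d_2)$. A regular pair of type O has $\hat\theta_j\le4\theta$, so the rate of arm $j$ is at most $\rho_j(d_1)$. With $n=n_j$, it follows that

$$\begin{aligned}\text{type U:}\quad&\delta\le2D_i(\rho_i(d_2)t),\\ \text{type O:}\quad&\delta\le2(\xi_{j,n}+B_{j,n}),\qquad B_{j,n}:=4\sqrt{\frac{w_j}n\ln_+\frac{\rho_j(d_1)T}n}.\end{aligned}\tag{8}$$

Every regular pair also has $\delta/2\ge x_0:=\Delta_{\min}/(6a)$.

**Step 4: regular pairs of type U.** Put $g_i=\theta w_i/\rho_i(d_2)$. For $\gamma\in\{1/2,1\}$ and $d\le\bar s$,

$$\sum_{i\le\min(2s,N)}\Big(\frac{w_i}{\rho_i(d)}\Big)^\gamma\le\sum_{i\le d}w_i^\gamma+w_d^\gamma\sum_{i>d}\frac{d^2}{i^2}\le2\sum_{i\le d}w_i^\gamma.$$

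For $i\in S^*$ with $i>2s$, we have $\theta\le w_i$ and $i\le2(i-s)$. Hence

$$g_i\le\frac{iw_i^2}{2s}\le\min\Big\{\frac\Gamma s,\ \frac{\Phi_3^2}{s^2}\Big\}.$$

There are at most $s$ such arms. Together with (7), these two estimates give

$$\sum_{i\in S^*}g_i\lesssim\Gamma,\qquad\sum_{i\in S^*}\sqrt{g_i}\lesssim\Phi.$$

By (8), the loss charged to $(i,t)$ is at most $6aD\,\mathbf 1\{D\ge x_0\}$, where $D=D_i(\rho_i(d_2)t)$. Lemma 2(2) and 2(3) bound the expected total by a constant times $\sum_{i\in S^*}g_i/\Delta_{\min}\lesssim\Gamma/\Delta_{\min}$. Dropping the indicator instead bounds it by a constant times $\sum_{i\in S^*}\sum_{t\le T}\sqrt{g_i/t}\lesssim\Phi\sqrt T$.

**Step 5: regular pairs of type O, gap-dependent bound.** The loss charged to $(j,n)$ is at most $6aO_{j,n}\mathbf 1\{O_{j,n}\ge x_0\}$. By (5), Lemma 2(3) and (6), the expected total is at most a constant times

$$\frac{\theta\ln T}{\Delta_{\min}}\sum_{j\in J}w_j\le\frac{4\Gamma\ln T}{\Delta_{\min}}.$$

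It remains to bound the same total by a constant times $\Phi\sqrt T$.

**Step 6: regular pairs of type O with $j\le2s$.** By (8) and Lemma 2(1) and 2(4), summing over $n\le T$ bounds the expected loss charged to arm $j$ by a constant times

$$\sqrt{\theta w_jT}\,\Big(1+\sqrt{\ln_+(j/d_1)}\Big).$$

There are at most $\min\{2s,k-s\}\le2d_1$ such arms. By (7), their values of $\sqrt{\theta w_j}$ sum to at most $2\sum_{i\le d_1}\sqrt{\theta w_i}\le4\Phi_1$.

For $j>d_1$, let $m=\min\{j,s\}\ge d_1$. Then $w_j\le w_m$ and $\ln(j/d_1)\le1+\ln(m/d_1)$, so

$$\sqrt{\theta w_j\ln(j/d_1)}\le\sqrt{\theta w_j}+2\Phi_2/d_1.$$

The total over these arms is therefore $\lesssim\Phi\sqrt T$.

**Step 7: regular pairs of type O with $j>2s$.** If such pairs exist, then $2s<j\le k$. The definition of $\Phi_3$ and (6) give

$$w_j\le\Phi/\sqrt{sj},\qquad\theta\le4\Phi/\sqrt{sk}.\tag{9}$$

Let $x=\Phi/(as\sqrt T)$. There are at most $sT$ pairs, so those with $\delta\le x$ lose at most $3axsT=3\Phi\sqrt T$ in total. If $\delta>x$, then (8) implies

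$$\delta\le4B_{j,n}+4\xi_{j,n}\mathbf 1\{\xi_{j,n}\ge x/4\}.$$

Here $\rho_j(d_1)=2s/j$. By parts 1, 3 and 4 of Lemma 2, the expected loss of these pairs is at most a constant times

$$\sum_{2s<j\le k}\Big(\sqrt{\frac{\theta w_jsT}j}+\frac{aw_j}x\Big)\le\Phi\sqrt T\sum_{j\le k}\Big(\frac2{k^{1/4}j^{3/4}}+\frac4{\sqrt{kj}}\Big)\le16\,\Phi\sqrt T,$$

where the first inequality uses (9). Adding Steps 2 and 4–7 proves the proposition. ∎

### A.4 Proof

**Time before the final run.** If all $q_i=1$, the first $N$ rounds identify every arm, so $\tau=N$. In general, epoch $\kappa$ lasts $\lesssim N2^{5\kappa/4}$ rounds. For $\kappa\ge1$, it starts only if some arm returned only zeros in stage 0 of the preceding epoch. Hence

$$\tau\lesssim N+N\sum_i\sum_{\kappa\ge1}2^{5\kappa/4}\exp\big(-q_i2^{(\kappa-1)/4}\big)\lesssim N\sum_iq_i^{-5}.$$

The rounds before the final run cost at most $\tau\Delta_{\max}$. Also $\tau\ge N$, since each round identifies at most one arm. Applying Proposition 1 to the final run proves (3), and proves (4) with the second entry of the minimum.

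For the first entry, we bound the regret of a complete epoch $\kappa$, conditionally on its past. Gaps are nonnegative, so cutting an epoch short can only reduce its regret. Write $h=h_\kappa$.

**Cost of probing.** Stage 0 costs at most $Nh\|\mathbf w\|_1$. Consider a stage $l\ge1$, and let $u=2^{-(l-1)}$. The stage has at most $2Nh/u$ rounds, each with gap at most $\sum_{j\notin H}\theta_j$.

If the stage is reached with $j\notin H$, then the average of the $h/u$ samples of arm $j$ in stage $l-1$ was below $u$. For $\theta_j>4u$, Lemma 1 bounds the probability of this by $\exp(-h\theta_j/(4uw_j))$. Thus $\theta_j$ times this probability is at most $4uw_j$. The same bound is immediate for $\theta_j\le4u$. Each stage therefore costs at most $8Nh\|\mathbf w\|_1$ in expectation.

**Cost of unidentified arms.** Let $G$ be the total value of the arms of $S^*$ that remain unidentified after probing. Restricting the index routine to identified arms adds at most $2^\kappa G$ to the regret.

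Suppose that probing ends with $|H|<s$. Then every unidentified arm returned at least $2^\kappa$ consecutive zeros in the last stage. Since $q_i\ge\theta_i/w_i$, this case contributes at most

$$\sum_i2^\kappa\theta_ie^{-2^\kappa\theta_i/w_i}\le\|\mathbf w\|_1$$

to $\mathbb E[2^\kappa G]$.

For the other case, say that a probed arm $i$ *errs* in stage $l$ if either

- $\theta_i<2^{-l}/4$ and its average is at least $2^{-l}$; or
- $\theta_i\ge2^{-l}/4$ and all its samples in that stage are zero.

For a given arm and stage, only one alternative can apply. Its probability is at most $e^{-h/(4w_1)}$, by Lemma 1 for the first and by $q_i\ge\theta_i/w_i$ for the second.

Suppose that probing ends in stage $l$ with $|H|\ge s$ and that no arm has erred. Every arm in $H$ then has value at least $2^{-l}/4$, and every unidentified arm has a strictly smaller value. Hence $G=0$. The case $|H|\ge s$ therefore contributes at most $2^\kappa\|\mathbf w\|_1N(\kappa+1)e^{-h/(4w_1)}$.

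**Summation.** Passing to a subset of the arms decreases the sorted influences entrywise and shrinks the ranges of the maxima that define $\Phi$. It therefore cannot increase $\Phi$. If at most $s$ arms are identified, the index routine has no regret relative to them. Otherwise we apply Proposition 1. Using $(\kappa+1)^2\lesssim2^{\kappa/4}$, the regret of epoch $\kappa$ is at most a constant times

$$\Phi2^{\kappa/2}+N\|\mathbf w\|_1(\kappa+1)\Big(2^{\kappa/4}+2^\kappa e^{-2^{\kappa/4}/(4w_1)}\Big).$$

Only epochs with $2^\kappa\le2T$ can start by round $T$, and $\sum_{\kappa\ge0}2^\kappa e^{-2^{\kappa/4}/(4w_1)}\lesssim w_1^4$. Summing over these epochs and adding the final run gives

$$\mathcal R_T\lesssim\Phi\sqrt T+N\|\mathbf w\|_1(T^{1/4}+w_1^4)\ln T.\qquad∎$$

## B Proof of Theorem 2

### B.1 Notations

Each construction fixes an integer $k>s$, sets $\theta=w_k/2\ge1/2$, and uses independent arms. An arm $i>k$ has $w_i\mathbf b_t[i]\equiv1/4\le\theta/2$. An arm $i\le k$ with *offset* $x\in[-\theta/4,\theta/4]$ has

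$$w_i\mathbf b_t[i]=\frac\theta2+\frac{w_i}2\operatorname{Bernoulli}\Big(\frac{\theta+2x}{w_i}\Big).$$

Its instantaneous reward lies in $(0,3/4]$ and its value is $\theta+x$. Let $N_i$ be the number of plays of arm $i$ up to round $T$.

### B.2 Auxiliary Results

The Bernoulli parameters above lie in $[\theta/(2w_i),3/4]$. Since $\operatorname{kl}(v,v')\le(v-v')^2/(v'(1-v'))$, the relative entropy between offsets $x$ and $x'$ of arm $i$ is at most

$$\frac{32(x-x')^2}{\theta w_i}.\tag{10}$$

With the graph fixed, $\mathbf y_t$ is a function of $\mathbf z_t$. For two product laws $\nu,\nu'$ and any $[0,1]$-valued function $Z$ of the history, the chain rule and data processing [Garivier et al., 2019], followed by Pinsker's inequality, give

$$\sum_i\mathbb E[N_i]\operatorname{KL}(\nu_i,\nu_i')\ge\operatorname{kl}(\mathbb EZ,\mathbb E'Z)\ge2(\mathbb EZ-\mathbb E'Z)^2.\tag{11}$$

We also use $\operatorname{kl}(v,v')\ge v\ln(1/v')-\ln2$.

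Finally, suppose that at most $s$ values exceed $\theta$ and at least $s$ values are at least $\theta$. This holds in every construction below. The optimal payoff is then $s\theta+\sum_i(\theta_i-\theta)_+$, so

$$\mathcal R_T\ge\sum_i(\theta_i-\theta)_+\,\mathbb E[T-N_i]+\sum_i(\theta-\theta_i)_+\,\mathbb E[N_i].\tag{12}$$

### B.3 Proof

**Part (a).** We use the change of measure of Lai and Robbins [1985]. Let $k$ attain the maximum in $\Gamma$. Give arms $1,\dots,k-s$ offset $-\Delta$, and give the next $s$ arms offset 0. Then $\Delta_{\min}=\Delta$.

Fix $j\le k-s$, and form $\nu'$ by changing the offset of arm $j$ to $+\Delta$. By (12) and the hypothesis, $\mathbb EN_j$ and $\mathbb E'[T-N_j]$ are $o(T^\alpha)$ for every $\alpha>0$. Applying (10) and (11) with $Z=1-N_j/T$ gives

$$\mathbb EN_j\ge(1-o(1))\frac{\theta w_j\ln T}{128\Delta^2}.$$

Summing over $j$ in (12) proves part (a).

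**Part (b).** We treat the three terms of $\Phi$ separately. In each case, $T\ge Nw_1$ ensures that all offsets are at most $\theta/4$ in absolute value. It suffices to bound the average regret over a finite family of instances.

*The term $\Phi_1$.* Fix $d\le\bar s$ and let $k=s+d$. Give each arm $i\le d$ the offset $\pm\varepsilon_i$, with independent uniform signs and $\varepsilon_i=\sqrt{\theta w_i/(256T)}$. Give the next $s$ arms offset 0.

Two instances that differ only in sign $i$ have relative entropy at most $1/2$ by (10). By (11), they satisfy $\mathbb E_+[T-N_i]+\mathbb E_-[N_i]\ge T/2$. By (12), the average regret is at least $\sum_{i\le d}\varepsilon_iT/4$. For the maximizing $d$, this equals $\Phi_1\sqrt T/(64\sqrt2)$.

*The term $\Phi_2$.* Fix $d\le\bar s$ and $d\le m\le s$. If $m<2d$, the corresponding term is at most $\Phi_1$. Otherwise let $K=\lfloor m/d\rfloor\ge2$ and $k=s+d$, and fix $d$ disjoint blocks of $K$ arms in $[m]$. In each block, independently choose one *bad* arm uniformly at random and give it offset $-\varepsilon$, where

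$$\varepsilon=\sqrt{\theta w_m\ln K/(128T)}.$$

The other $s$ arms of $[k]$ are *good* and have offset 0. The gap of any super arm is at least $\varepsilon$ times the number of good arms that it omits.

Fix a round and choose a block uniformly. Let $v$ be the probability that its bad arm is omitted. Let $v'$ be the probability that a uniformly chosen good arm of that block is omitted. At least $d$ arms of $[k]$ are always omitted, so the average gap in this round is at least

$$\varepsilon d\max\{1-v,\ (K-1)v'\}.$$

Moving the bad arm of a block from $i$ to $i'$ changes the law of the history by relative entropy at most $64T\varepsilon^2/(\theta w_m)=\frac12\ln K$. Apply (11) to the event that $i$ is omitted. Then average over the block, the ordered pair $i\ne i'$, and the bad arms of the other blocks. Joint convexity gives $\operatorname{kl}(v,v')\le\frac12\ln K$.

If $v>1/2$, this implies $v'\ge1/(4K)$. The maximum above is therefore always at least $1/8$. Since $\ln K\ge\frac12\ln(m/d)$, the average regret is at least

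$$\frac{T\varepsilon d}8\ge\frac d{182}\sqrt{Tw_{s+d}\,w_m\ln\frac md}.$$

*The term $\Phi_3$.* Fix $k>2s$ and let $\varepsilon=\frac{w_k}{32}\sqrt{k/(sT)}$. Arm $k$ has offset 0. For $U\subseteq[k-1]$ of size $s-1$ or $s$, instance $U$ gives offset $+\varepsilon$ to the arms in $U$ and offset $-\varepsilon$ to the other arms of $[k-1]$. By (10), changing one sign costs relative entropy at most $k/(4sT)$ per play.

Draw $U$ uniformly among the sets of size $s-1$, and draw $i$ uniformly from $[k-1]\setminus U$. Let $\bar n$ be the average of $\mathbb E_UN_i$. If $\bar n\ge sT/(2k)$, then (12) shows that the average regret under $U$ is at least $\varepsilon(k-s)\bar n\ge\varepsilon sT/4$.

Otherwise, (11) and Jensen's inequality bound the average of $\mathbb E_{U\cup\{i\}}N_i$ by

$$\bar n+T\sqrt{\frac{\bar nk}{8sT}}\le\frac T2.$$

The set $U\cup\{i\}$ is uniform among the sets of size $s$, and $i$ is uniform within it. By (12), the average regret under $U\cup\{i\}$ is at least $\varepsilon sT/2$.

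In both cases, some instance has regret at least $\varepsilon sT/4=w_k\sqrt{skT}/128$. Taking the largest of the three bounds proves part (b). ∎
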